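\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\tb}{\tilde{\boldsymbol{\beta}}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\lambdab}{\boldsymbol{\lambda}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\qb}{\boldsymbol{q}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\tree}{\mathcal{G}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\children}{Child}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
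\newtheorem{example}{Example}

\title{A Short Proof That the Two-Pass Estimator for Hierarchical Data Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The noisy measurements behind the 2020 U.S. Census are attached to the vertices of a tree of geographic units. Cumings-Menon and Zhuravlev showed that one pass up this tree and one pass down it produce the generalized least squares estimator, and hence the best linear unbiased estimator of every tabulation. This paper proves their theorem, under the same assumptions, with one telescoping sum. By the update formulas, the weighted residuals along any root-to-leaf path add up to zero, and these identities are the normal equations. The argument uses no matrix inversion lemma and no optimality property of any intermediate estimate. Afterward, we obtain the variance and covariance formulas that accompany the theorem by running the algorithm on an input supported at a single vertex.
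\end{abstract}

\maketitle

\section{Introduction}

To protect respondents to the 2020 Census, the U.S. Census Bureau added independent mean-zero noise to tabulations for nested geographic units, from the nation down to census blocks, and it later published these noisy measurements. If $\betab\in\rr^N$ lists the confidential counts of all blocks, the measurements follow a linear model
\[
\yb=S\betab+\ub,
\]
in which $S$ has full column rank and $\Omega=\var(\ub)$ is known. The generalized least squares (GLS) estimator $\hb$ is the unique solution of the normal equations
\begin{equation}\label{eq:normal}
\Gamma\hb=S^\top\Omega^{-1}\yb,\qquad\text{where }\Gamma=S^\top\Omega^{-1}S,
\end{equation}
and it is the best linear unbiased estimator (BLUE) of $\betab$ \citep{aitken}. With billions of unknowns, inverting $\Gamma$ directly is out of the question.

\citet{cmz} give an algorithm for this problem whose cost is linear in the number of geographic units. Their main theorem (Theorem 3 of that paper) says that its output is the full-information BLUE, \textit{i.e.}, the BLUE based on all of $\yb$. Their proof identifies each intermediate quantity as a GLS estimator for some part of the data. Our aim is to show that this work can be skipped, because the final output can be substituted into \eqref{eq:normal} directly. The smallest example shows what has to be checked.

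\begin{example}\label{eg:intro}
Let a root $r$ have two children, $c$ and $d$, and let each vertex carry one count, observed with unit variance. Suppose the observations at $r,c,d$ are $10,3,4$. The upward pass averages the observation $10$ and the sum $3+4$ with weights $2/3$ and $1/3$, which gives $9$ at the root. The downward pass shares the difference $9-7$ equally between the children, which gives $4$ and $5$. The residuals (estimate minus observation) are then $-1,1,1$. The count of $c$ enters only the observations at $r$ and $c$, so its normal equation requires that the residuals at these two vertices sum to zero. They do, and the same is true for $d$. \qed
\end{example}

The rest of this section fixes notation, reviews earlier work, and states the assumptions and results. Section \ref{sec:alg} recalls the algorithm, and Section \ref{sec:cov} recalls the covariance formulas and confidence intervals (CIs) that go with it. Section \ref{sec:comparison} compares our proof with the earlier ones, and Section \ref{sec:conclusion} concludes. The whole proof of the main theorem is in Appendix \ref{app:blue}. Appendix \ref{app:cov} derives the covariances, which that proof does not need.

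\subsection{Notation}

Let $\tree$ be a finite tree with root $r$. We write $\children(v)$ for the set of children of $v$, and $\tree_v$ for the subtree consisting of $v$ and its descendants. A vertex that is not a leaf is called a parent. Each vertex has an unknown vector $\betab(v)\in\rr^n$, observations $\yb(v)$, and errors $\ub(v)$. After fixing an order of the vertices, we form $\yb$ and $\ub$ by stacking over all vertices, and $\betab\in\rr^N$ by stacking over the leaves only.

Let $T(v)\in\rr^{n\times N}$ be the matrix that totals over the leaves of $\tree_v$. It has one $n\times n$ block for each leaf $\ell$, equal to the identity if $v$ lies on the path from $r$ to $\ell$ (endpoints included), and to zero otherwise.

For a fixed matrix $D$, an estimator $F\yb$ of $D\betab$ is unbiased if its mean is $D\betab$ for all $\betab\in\rr^N$. It is the BLUE if, in addition, $\var(F'\yb)-\var(F\yb)$ is positive semidefinite for every unbiased $F'\yb$.

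\subsection{Previous Literature}

Two-pass least squares on a tree was introduced to the privacy literature by \citet{hay}, for scalar counts with equal variances on a regular tree. \citet{cormode} let the variance depend on the level, and \citet{dawson} allow arbitrary trees and variances, still for scalar counts. All three papers work with the normal equations, and we take from them the idea of reading these equations as sums along root-to-leaf paths. The closest statement to our Lemma \ref{lem:solve} is Lemma 9 of \citet{dawson}, its scalar counterpart.

The algorithm and both theorems below are due to \citet{cmz}; only the proofs are ours. \citet{ghazi} later proved optimality for a very similar vector-valued algorithm that also accommodates exact equality constraints. Such constraints are not part of the theorem considered here.

There is also an analogy with time series. The Kalman smoother can be viewed as a solver for a structured least squares problem (see, \textit{e.g.}, \citealp{aravkin}), and the vector $\lambdab(v)$ in our proof plays the role of the adjoint variable of \citet{bryson}. We do not use any result from that literature.

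\subsection{Assumptions}

We work under the assumptions of \citet{cmz}.
\begin{enumerate}[label=(\roman*)]
\item\label{a:tree} All leaves of $\tree$ have the same depth, and $\betab(v)=\sum_{c\in\children(v)}\betab(c)$ for every parent $v$.
\item\label{a:rank} Every vertex $v$ has a nonrandom design matrix $S(v)\in\rr^{m(v)\times n}$ of rank $n$.
\item\label{a:noise} $\yb(v)=S(v)\betab(v)+\ub(v)$, where the errors have mean zero and known variance matrices, and the errors of any two distinct vertices are independent.
\item\label{a:normal} The vector $\ub$ is Gaussian.
\end{enumerate}
As in that paper, each $\var(\ub(v))$ is taken to be invertible, since its inverse appears in both \eqref{eq:normal} and the algorithm. Assumption \ref{a:normal} is used only for CIs.

By \ref{a:tree} we have $\betab(v)=T(v)\betab$, so the block row of $S$ belonging to $v$ is $S(v)T(v)$. The rows belonging to the leaves form a block diagonal matrix, which has full column rank by \ref{a:rank}. Hence $\Gamma$ is positive definite. By \ref{a:noise}, $\Omega$ is block diagonal.

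\subsection{Main Results}

For a set of leaves $H$ and a vector $\qb\in\rr^n$, let $\beta_{H,\qb}=\sum_{v\in H}\qb^\top\betab(v)$. The estimates $\tb(v)$ and $\tilde\beta_{H,\qb}$ returned by the algorithm are defined in Section \ref{sec:alg}. The first result is the main theorem of \citet{cmz}, and we prove it in Appendix \ref{app:blue}.

\begin{theorem}\label{thm:blue}
Under Assumptions \ref{a:tree}--\ref{a:noise}, for every vertex $v$, set of leaves $H$, and $\qb\in\rr^n$,
\[
\tb(v)=T(v)\hb\qquad\text{and}\qquad\tilde\beta_{H,\qb}=\sum_{w\in H}\qb^\top T(w)\hb.
\]
These are the unique full-information BLUEs of $\betab(v)$ and $\beta_{H,\qb}$.
\end{theorem}

The second result collects the companion statements of that paper, namely its variance and covariance formulas and its Theorems 2 and 4. We prove it in Appendix \ref{app:cov}, to show that the shorter route loses none of them.

\begin{theorem}\label{thm:cov}
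Under Assumptions \ref{a:tree}--\ref{a:noise}, the quantities defined in Sections \ref{sec:alg} and \ref{sec:cov} have the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\var(\tb(v))=C(v)$ for every $v$, and the covariance formulas \eqref{eq:anc} and \eqref{eq:other} hold.
\item $\zb(v)$ is the BLUE of $\betab(v)$ based on the observations in $\tree_v$, and $\var(\zb(v))=P(v)$.
\item If \ref{a:normal} also holds, $H\ne\emptyset$, and $\qb\ne\zero$, then the interval \eqref{eq:ci} contains $\beta_{H,\qb}$ with probability $1-\alpha$.
\end{enumerate}
\end{theorem}

\section{The Two-Pass Algorithm}\label{sec:alg}

This section restates Algorithm 1 of \citet{cmz} with shorter symbols; Table \ref{tab:notation} gives the translation. The data at a vertex $v$ enter only through
\[
W(v)=S(v)^\top\var(\ub(v))^{-1}S(v)\qquad\text{and}\qquad\bb(v)=S(v)^\top\var(\ub(v))^{-1}\yb(v).
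\]

\emph{Fine-to-coarse pass.} At each leaf $v$, set
\begin{equation}\label{eq:leaf}
P(v)=W(v)^{-1},\qquad\zb(v)=P(v)\bb(v).
\end{equation}
Moving upward, at each parent $v$ set $Q(v)=\sum_{c\in\children(v)}P(c)$ and $\sv(v)=\sum_{c\in\children(v)}\zb(c)$, and then
\begin{equation}\label{eq:up}
P(v)=\left(W(v)+Q(v)^{-1}\right)^{-1},\qquad\zb(v)=P(v)\left(\bb(v)+Q(v)^{-1}\sv(v)\right).
\end{equation}
All of these inverses exist, because each $W(v)$ is positive definite and this property is preserved by sums and inverses.

\emph{Coarse-to-fine pass.} Set $\tb(r)=\zb(r)$. Moving downward, for each parent $v$ and each $c\in\children(v)$, set
\begin{equation}\label{eq:down}
A(c)=P(c)Q(v)^{-1},\qquad\tb(c)=\zb(c)+A(c)\left(\tb(v)-\sv(v)\right).
\end{equation}

\emph{Queries.} To estimate $\beta_{H,\qb}$, Algorithm 3 of \citet{cmz} starts from $J=H$ and visits each parent once, from the bottom up. If all children of the visited vertex belong to $J$, they are replaced in $J$ by that vertex. The estimate returned is $\tilde\beta_{H,\qb}=\sum_{v\in J}\qb^\top\tb(v)$.

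\begin{table}[tbh]
\centering
\begin{tabular}{ll}
This paper & \citet{cmz}\\ \hline
\rule{0pt}{2.8ex}$W(v)^{-1}\bb(v)$ and $W(v)^{-1}$ & $\hb(v|v)$ and $\var(\hb(v|v))$\\
$\sv(v)$ and $Q(v)$ & $\hb(v|\children(v)-)$ and $\var(\hb(v|\children(v)-))$\\
$\zb(v)$ and $P(v)$ & $\hb(v|v-)$ and $\var(\hb(v|v-))$\\
$\tb(v)$ and $C(v)$ & $\tb(v)$ and $\var(\tb(v))$
\end{tabular}
\medskip
\caption{The state variables in the two notations. We treat the matrices as defined by their recursions, and do not presuppose that they are variances.}\label{tab:notation}
\end{table}

\section{Covariances and Confidence Intervals}\label{sec:cov}

The coarse-to-fine pass also computes matrices that do not affect the estimates. These are $C(r)=P(r)$ and, for $c\in\children(v)$,
\begin{equation}\label{eq:C}
C(c)=P(c)-A(c)P(c)+A(c)C(v)A(c)^\top.
\end{equation}
If $c=c_0,c_1,\dots,c_k=d$ is an upward path, let $A(c,d)=A(c_0)A(c_1)\cdots A(c_{k-1})$, with $A(c,c)=I$. The covariance formulas of \citet{cmz} are as follows. When $d=c$ or $d$ is an ancestor of $c$,
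\begin{equation}\label{eq:anc}
\cov(\tb(c),\tb(d))=A(c,d)C(d),
\end{equation}
and transposing covers the case in which $c$ is an ancestor of $d$. Otherwise, there are distinct children $c',d'$ of some vertex $v$ such that $c\in\tree_{c'}$ and $d\in\tree_{d'}$, and
\begin{equation}\label{eq:other}
\cov(\tb(c),\tb(d))=A(c,c')\left(A(c')C(v)A(d')^\top-A(c')P(d')\right)A(d,d')^\top.
\end{equation}
With $\Phi$ the standard normal distribution function and $\alpha\in(0,1)$, the reported CI has endpoints
\begin{equation}\label{eq:ci}
\tilde\beta_{H,\qb}\pm\Phi^{-1}(1-\alpha/2)\,\sigma,\qquad\text{where }\sigma^2=\sum_{c,d\in J}\qb^\top\cov(\tb(c),\tb(d))\,\qb.
\end{equation}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

Our proof rests on one identity. If $\lambdab(v)=P(v)^{-1}(\tb(v)-\zb(v))$, then \eqref{eq:up} and \eqref{eq:down} give
\[
\lambdab(v)-\lambdab(c)=W(v)\tb(v)-\bb(v)\qquad\text{for every }c\in\children(v).
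\]
The right side is the weighted residual of $v$, and the left side telescopes along a path.

The proof in Appendix C of \citet{cmz} uses one induction for each pass and seven lemmas besides Aitken's Theorem. These involve the Sherman--Morrison--Woodbury identity and a variant for singular matrices, pseudoinverses of a projected design matrix, Kronecker products, and a partitioned inverse. The vector $\lambdab(c)$ does occur in Appendix A of that paper, as the Lagrange multiplier from which \eqref{eq:down} is derived. However, the multipliers of successive levels are not compared there, and this comparison replaces all seven lemmas.

\citet{ghazi} also proceed through partial problems. They form the BLUE of each vertex from the observations in its subtree, form a second estimate from the observations outside it, and repeatedly apply a rule for merging independent estimates. This route requires showing that optimality for the parts passes to the whole. Ours involves one regression only, with no outside estimates and no merging lemma.

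In the scalar case, \citet{dawson} aim at the same path sums as we do. They prove them by induction on the number of vertices, absorbing a family of leaves into its parent and comparing the runs of their algorithm on the two trees. For scalar counts on a regular tree, Lemma 4 of \citet{cormode} amounts, after rescaling, to the statement that $-\lambdab(v)$ is the sum of the weighted residuals strictly above $v$. They obtain it by adding the normal equations of all leaves below $v$ and counting terms, which relies on equal numbers of children and on equal variances within each level. The identity above needs neither a second tree nor regularity, and it holds for matrices that do not commute.

\section{Conclusion}\label{sec:conclusion}

The two-pass estimator is optimal because its weighted residuals cancel along every root-to-leaf path. This is an algebraic fact, valid for arbitrary inputs $\bb(v)$, so the algorithm is a method for applying $\Gamma^{-1}$. Applied to the data it returns the GLS estimator, and applied to an input at a single vertex it returns covariances. The optimality of the subtree estimates, which the earlier vector-valued proofs establish first, becomes a corollary.

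\appendix

\section{Proof That the Two-Pass Estimator Is the BLUE}\label{app:blue}

Since $\Omega$ is block diagonal and the block rows of $S$ are $S(v)T(v)$, the terms of \eqref{eq:normal} are
\begin{equation}\label{eq:blocks}
\Gamma=\sum_{v\in\tree}T(v)^\top W(v)T(v)\qquad\text{and}\qquad S^\top\Omega^{-1}\yb=\sum_{v\in\tree}T(v)^\top\bb(v).
\end{equation}
The following lemma shows that the algorithm solves these equations.

\begin{lemma}\label{lem:solve}
Run \eqref{eq:leaf}--\eqref{eq:down} with arbitrary vectors $\bb(v)\in\rr^n$, and let $\tb\in\rr^N$ stack the outputs at the leaves. Then $\tb(v)=T(v)\tb$ for every $v$, and $\Gamma\tb=\sum_{v\in\tree}T(v)^\top\bb(v)$.
\end{lemma}

\begin{proof}
For a parent $v$ we have $\sum_{c\in\children(v)}A(c)=I$, so summing \eqref{eq:down} over the children gives
\begin{equation}\label{eq:consistent}
\sum_{c\in\children(v)}\tb(c)=\tb(v).
\end{equation}
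Hence $\tb(v)=T(v)\tb$ for every $v$.

Let $\eb(v)=W(v)\tb(v)-\bb(v)$ and $\lambdab(v)=P(v)^{-1}(\tb(v)-\zb(v))$. At the root, $\lambdab(r)=\zero$. At a leaf $\ell$, \eqref{eq:leaf} gives $\lambdab(\ell)=\eb(\ell)$. At a parent $v$ with child $c$, using \eqref{eq:up} and then \eqref{eq:down},
\[
\lambdab(v)=W(v)\tb(v)-\bb(v)+Q(v)^{-1}\left(\tb(v)-\sv(v)\right)=\eb(v)+\lambdab(c).
\]
Along the path $r=v_0,v_1,\dots,v_k=\ell$ to any leaf $\ell$, we therefore have
\[
\zero=\lambdab(r)=\eb(v_0)+\eb(v_1)+\dots+\eb(v_k).
\]
By the definition of $T(v)$, the right side is block $\ell$ of the vector
\[
\sum_{v\in\tree}T(v)^\top\eb(v)=\Gamma\tb-\sum_{v\in\tree}T(v)^\top\bb(v),
\]
so this vector is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blue}]
By Lemma \ref{lem:solve} and \eqref{eq:blocks}, $\tb$ solves \eqref{eq:normal}. Thus $\tb=\hb$ and $\tb(v)=T(v)\hb$. By \eqref{eq:consistent}, the replacements that turn $H$ into $J$ leave the sum of the estimates unchanged, so $\tilde\beta_{H,\qb}=\sum_{w\in H}\qb^\top T(w)\hb$.

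It remains to recall why $D\hb$ is the unique BLUE of $D\betab$ for any matrix $D$. This is Aitken's Theorem, and the standard proof is as follows. We have $D\hb=F\yb$ with $F=D\Gamma^{-1}S^\top\Omega^{-1}$, and this estimator is unbiased because $FS=D$. Any linear unbiased estimator has the form $(F+B)\yb$ with $BS=0$. Then $F\Omega B^\top=D\Gamma^{-1}(BS)^\top=0$, so its variance is $\var(F\yb)+B\Omega B^\top$. The last term is positive semidefinite, and it vanishes only if $B=0$.
\end{proof}

\begin{remark}
The proof does not use the equal depth of the leaves, and it uses independence only to make $\Omega$ block diagonal. The rank condition \ref{a:rank} is needed only at the leaves, since $W(v)+Q(v)^{-1}$ in \eqref{eq:up} is positive definite even when $W(v)$ is singular. \qed
\end{remark}

\section{Derivation of the Covariance Formulas}\label{app:cov}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
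(a) Let $K(c,d)=T(c)\Gamma^{-1}T(d)^\top$, so that $K(d,c)=K(c,d)^\top$. Since \eqref{eq:normal} gives $\var(\hb)=\Gamma^{-1}$, Theorem \ref{thm:blue} shows that $K(c,d)=\cov(\tb(c),\tb(d))$. On the other hand, fix $\ab\in\rr^n$ and run the algorithm with $\bb(d)=\ab$ and $\bb(w)=\zero$ for all $w\ne d$. By Lemma \ref{lem:solve}, the output at $c$ is $K(c,d)\ab$.

In this run, \eqref{eq:leaf} and \eqref{eq:up} give $\zb(w)=\zero$ whenever $d\notin\tree_w$, and hence $\zb(d)=P(d)\ab$. Taking $d=r$ shows that $K(r,r)=P(r)$. For $c\in\children(v)$, since $\ab$ is arbitrary, \eqref{eq:down} becomes
\begin{equation}\label{eq:K}
K(c,d)=A(c)K(v,d)+
\begin{cases}
0&\text{if }d=v\text{ or }d\notin\tree_v,\\
P(c)-A(c)P(c)&\text{if }d=c,\\
-A(c)P(d)&\text{if }d\in\children(v)\text{ and }d\ne c.
\end{cases}
\end{equation}
For any child $w$ of $v$, the first case gives $K(w,v)=A(w)K(v,v)$, so $K(v,w)=K(v,v)A(w)^\top$. With this substitution the second case is the recursion \eqref{eq:C}, so $K(v,v)=C(v)$ for all $v$. Likewise, for distinct children $c',d'$ of $v$, the third case gives
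\[
K(c',d')=A(c')C(v)A(d')^\top-A(c')P(d').
\]
If $d$ is an ancestor of $c$, applying the first case along the path from $c$ up to $d$ gives \eqref{eq:anc}. If $c\in\tree_{c'}$ and $d\in\tree_{d'}$, applying it along the paths from $c$ to $c'$ and from $d$ to $d'$ gives $K(c,d)=A(c,c')K(c',d)$ and $K(d,c')=A(d,d')K(d',c')$. Thus $K(c,d)=A(c,c')K(c',d')A(d,d')^\top$, which is \eqref{eq:other}.

(b) When the algorithm is run on $\tree_v$ alone, its outputs at the root $v$ are $\zb(v)$ and $P(v)$. Apply Theorem \ref{thm:blue} and part (a) to that tree.

(c) By Theorem \ref{thm:blue}, $\tilde\beta_{H,\qb}=D\hb$ for the nonzero row vector $D=\sum_{w\in H}\qb^\top T(w)$. It is therefore Gaussian, with mean $\beta_{H,\qb}$ and variance $D\Gamma^{-1}D^\top>0$. By part (a), this variance is the value $\sigma^2$ computed in \eqref{eq:ci}, so $(\tilde\beta_{H,\qb}-\beta_{H,\qb})/\sigma$ is standard normal.
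\end{proof}

\end{document}
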